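# AN ALGORITHM FOR THE GUARANTEED GROWTH RATE OF A VON NEUMANN MODEL WITH FLUCTUATING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

THIS PAPER SHOWS how to compute, to any prescribed accuracy, the highest growth rate that a planner can guarantee in a von Neumann model whose input and output matrices move arbitrarily, and without advance notice, within a given finite list. Each member of the list need only satisfy the assumptions of Kemeny, Morgenstern, and Thompson [11]. For constant coefficients, Bose and Bose [4] cut the horizon down to two periods and bracket the growth rate by varying a boundary condition. With fluctuating coefficients the lower half of such a bracket is lost, because the best rate may be out of reach of every plan that reproduces its initial proportions. We prove that the horizon can be truncated all the same. With $n$ activities, one $T$-period linear program gives the rate with an error of order at most $T^{-1/(2n+3)}$. The constant is explicit and depends only on $n$ and the range of the nonzero coefficients, and the exponent is best possible up to a constant factor. For rational data and fixed $n$, accuracy $\varepsilon$ takes time polynomial in $1/\varepsilon$ and the length of the data.

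The theorem behind the algorithm says more. A single computable set of growth rate vectors describes what can be guaranteed. A single plan is asymptotically best for total intensity, for each separate activity, and for every other monotone index of the growth rates that respects a common shift. The proof has two steps. Since activities are divisible, the planner can hedge among all his strategies at little cost, and his game against the shocks reduces to a problem with one decision maker. Any long course of that problem can then be imitated on a shorter or a longer time scale.¹

We begin with the model. There are $m$ commodities, $n$ activities, and a finite set $S$ of *shocks*. Each $s\in S$ has nonnegative $m\times n$ input and output matrices $A_s$ and $B_s$, and every column of $A_s$ and every row of $B_s$ is semi-positive. No irreducibility is assumed, and the positions of the zeros may change with $s$. Fix $K\ge2$ such that all nonzero coefficients lie in $[1/K,K]$, and put $\kappa=nK^2$ and $c=\log\kappa>1$.

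Logarithms, exponentials, and minima of vectors are taken coordinatewise. A scalar combined with a vector stands for the constant vector, and $\|\cdot\|$ is the maximum norm.

A *history* $w$ is a finite sequence of shocks, of length $|w|$. A *plan* assigns an intensity vector $x(w)\ge0$ to every history, subject to

$$A_s\,x(ws)\le B_s\,x(w)\qquad(s\in S).\tag{1}$$

Intensities thus depend on present and past shocks only. The plan is *from* $u\in\mathbb R^n$ if $x(\emptyset)\le\exp u$; when no $u$ is named we mean $u=0$. Averages of plans from $u$ are plans from $u$. The *guaranteed expansion factor* is

$$\alpha^*=\sup_x\ \inf_{s_1,s_2,\dots}\ \liminf_{T\to\infty}\Big(\sum_jx_j(s_1\dots s_T)\Big)^{1/T}.\tag{2}$$

Any other positive initial intensities give the same number. With only one shock it is the von Neumann expansion factor.²

An example shows the difficulty. Let $A_1=A_2=I$, $B_1=\operatorname{diag}(4,1)$, and $B_2=\operatorname{diag}(1,4)$. The product of the two intensities can be quadrupled every period, and $\alpha^*=2$. Yet over no horizon can the planner be sure of multiplying any given semi-positive vector by more than one. He can guarantee growth without being able to say where it will occur.

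The truncated problem $P_T$ is to maximize $V$ subject to (1) for $|w|<T$ and to

$$x(\emptyset)\le1,\qquad \sum_jx_j(w)\ge V\quad(|w|=T).\tag{3}$$

It is a finite linear program. Write $V_T$ for its value.

Three facts about plans will be needed. Define

$$\varphi_s(u)_j=\min_{i:(A_s)_{ij}>0}\ \max_{k:(B_s)_{ik}>0}u_k ,$$

and let $\varphi_w$ be the result of applying these maps along $w$. Every coordinate of $\varphi_w(u)$ is a coordinate of $u$.

(i) *Every plan from $u$ satisfies $\log x(w)\le\varphi_w(u)+c|w|$, and $\exp(\varphi_w(u)-c|w|)$ is a plan from $u$.* Both statements follow by induction, since $(B_sx)_i$ lies between $1/K$ and $nK$ times the largest intensity among the producers of commodity $i$. For $u=0$ we obtain the *uniform plan* $\kappa^{-|w|}$.

(ii) *If $x$ satisfies (1) and $b>0$, so does $\min(x(w),b\kappa^{-|w|})$.* If the cap lowers the right side of a row of (1), that side is still at least $b\kappa^{-|w|}/K$. The capped left side cannot exceed this amount.

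(iii) *If $x$ satisfies (1) and $b>0$, so does $\max(x(w)-b\kappa^{|w|},0)$.* The right side of a row falls by at most $nKb\kappa^{|w|}$. The left side either becomes zero or falls by at least $b\kappa^{|w|+1}/K$, which is the same amount.

Call $v\in\mathbb R^n$ *unavoidable from $u$ in $\ell$ periods* if every plan from $u$ has $x(w)\le\exp v$ for some history $w$ of length $\ell$. By a *max-plus matrix* we mean an $n\times n$ array $M$ with entries in $\mathbb R\cup\{-\infty\}$ and a finite entry in each row. It acts on vectors by

$$M(u)_j=\max_i\,(u_i+M_{ji}).$$

Call $M$ *enforceable* in $\ell$ periods if $M(u)$ is unavoidable from $u$ in $\ell$ periods for every $u$. Let $\mathcal M_\ell$ be the set of such matrices whose finite entries lie in $[-3c\ell,3c\ell]$. The first lemma says that these matrices describe nearly all that the shocks can do to the planner.

LEMMA 1: *Let $\ell\ge1$ and $\eta_\ell=(n+1)\log(6nc\ell)$. For every $u$ there is a plan $x$ from $u$ such that each history $w$ of length $\ell$ satisfies $\log x(w)\ge M(u)-\eta_\ell$ for some $M\in\mathcal M_\ell$.*

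PROOF: Call an integer vector a *candidate* if each of its coordinates is within $c\ell+1$ of some coordinate of $u$. For each candidate $v$ that is not unavoidable from $u$, select a plan from $u$ that exceeds $\exp v$ in some coordinate at every history of length $\ell$. Select also the plan described in (i). At most $(5nc\ell)^n+1\le(6nc\ell)^n$ plans have been selected. Let $x$ be their average.

Fix $w$ of length $\ell$. Take the coordinatewise maximum of the selected plans at $w$, and let $v$ be its logarithm rounded up to integers. By (i), $v$ is a candidate. No selected plan exceeds $\exp v$ at $w$, so $v$ must be unavoidable from $u$. Also

$$\log x(w)\ge v-1-n\log(6nc\ell).\tag{4}$$

We now turn the pair $(u,v)$ into a matrix. Put $D=2c\ell$ and

$$M_{ji}=\begin{cases}\log 2n+\min(v_j-u_i,\,D)&\text{if }u_i\le v_j+D,\\-\infty&\text{otherwise.}\end{cases}$$

Each row has a finite entry because $v$ is a candidate. The finite entries lie in $[-3c\ell,3c\ell]$, and $M(u)\le v+\log2n$. In view of (4), it remains to show that $M$ is enforceable.

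Let $y$ be a plan from any $z$. For each $j$ put $\tau_j=M(z)_j-v_j-\log2n$, so that

$$z_i-\tau_j\le\max(u_i,\,v_j-D)\qquad\text{whenever }u_i\le v_j+D.$$

Multiply $y$ by $\exp(-\tau_j)$, apply (ii) with $b=\exp(v_j+D)$, and then apply (iii) with $b=\exp(v_j-D)$. The result $y^j$ is a plan from $u$, and so is the average of $y^1,\dots,y^n$. As $v$ is unavoidable, there is one history $w'$ of length $\ell$ at which $y^j_j(w')\le n\exp v_j$ for all $j$. Hence

$$\min\{\exp(-\tau_j)\,y_j(w'),\ \kappa^\ell\exp v_j\}\le(n+\kappa^{-\ell})\exp v_j\le2n\exp v_j .$$

Since $\kappa\ge4n$, the minimum is its first term. This gives $y(w')\le\exp M(z)$. *Q.E.D.*

The second lemma concerns max-plus matrices alone. A *word* $W$ is a finite sequence of matrices from a given set, and $W(u)$ is the result of applying them to $u$ in turn. Put

$$N=n^n,\qquad G=(41N^2)^n .$$

LEMMA 2: *Take any set of $n\times n$ max-plus matrices with finite entries in $[-1,1]$. For every word $W$ of length $t\ge1$ and every integer $t'\ge1$ there is a word $W'$ of length $t'$ such that*

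$$\big\|W'(0)/t'-W(0)/t\big\|\le8G\,\min(t,t')^{-1/(2n+1)} .$$

PROOF: We prove a stronger statement, in which some coordinates are treated as infinitely larger than others. A *ranking* is a map $k$ from $\{1,\dots,n\}$ onto $\{1,\dots,p\}$. Let a matrix $M$ send the pair $(k,u)$ to $(k',u')$, where

$$k'_j=\max\{k_i:M_{ji}>-\infty\},\qquad u'_j=\max\{u_i+M_{ji}:k_i=k'_j\}.$$

For $p=1$ this is the ordinary action. A rank that disappears never returns. A *run* consists of a starting pair $(k,u)$ and a word $W$ along which no rank disappears. Write $k'$ and $W(u)$ for its final ranking and vector. The *spread* of a pair is the greatest difference between two coordinates of equal rank. For $d\in\mathbb R^p$, let $d[k]$ be the vector with coordinates $d_{k_i}$. Two properties follow from the definition.

(A) For fixed $k$, the map $u\mapsto W(u)$ is monotone and does not increase distances. Moreover $W(u+d[k])=W(u)+d[k']$.

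(B) Call $i$ an ancestor of $j$ if a chain of finite entries leads from $i$ to $j$ along $W$. Then $k'_j$ is the highest rank of an ancestor of $j$, and $W(u)_j$ is within $|W|$ of the largest $u_i$ among the ancestors of that rank.

For $\theta>0$, a *$\theta$-copy with error $E$* of a run is a word $W'$ that also leads from $k$ to $k'$ and satisfies

$$\big|\,|W'|-\theta|W|\,\big|\le E,\qquad\|W'(\theta u)-\theta W(u)\|\le E .$$

By (A), copies of consecutive runs can be joined, and their errors add. A single step is its own copy with error $1+\theta$.

Fix an integer $Q\ge1$. We claim that every run of length $t$ with $p$ ranks has, for every $\theta$, a $\theta$-copy with error

$$(41N^2)^{n-p+1}\big[\theta t/Q+(1+\theta)Q^{2(n-p+1)}\big].\tag{5}$$

We use downward induction on $p$, starting at $p=n$. Put $C=(41N^2)^{n-p}$ and $L=Q^{2(n-p)}$.

*Wide runs.* Call a run of length $t\ge1$ *wide* if its final spread is at least $2nt$. There are none when $p=n$, and this is the only place where the induction hypothesis is used.

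In a wide run, two coordinates $j,j'$ end with the same rank $a$ and with $W(u)_j-W(u)_{j'}\ge2nt$. The two starting values assigned to them by (B) are at least $2(n-1)t$ apart. Between those values, the starting coordinates of rank $a$ therefore leave a gap of at least $2t$. Split rank $a$ at this gap into a lower and an upper rank, which take its place in the order. By (B), $j$ ends in the upper rank and $j'$ in the lower. No rank disappears, so we have a run with $p+1$ ranks.

Merging the two new ranks turns the finer rankings produced by any word into the original ones. The vectors produced also agree, provided the initial gap is at least twice the length of the word. For the gap narrows by at most 2 per step, and while it is at least 2, a lower coordinate cannot affect a maximum in which an upper one takes part. In particular, the two actions of $W$ agree at $u$.

Let $W'$ be a $\theta$-copy of the finer run with error $E$. Its length is at most $\theta t+E$, so its two actions agree at the vector obtained from $\theta u$ by adding $2E$ to the coordinates of the upper rank. Removing this addition lowers each coordinate of either result by an amount between $0$ and $2E$. Thus $W'$ is a $\theta$-copy of the original run with error $3E$. By induction, a wide run has a copy with error

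$$3C\,[\theta t/Q+(1+\theta)L].\tag{6}$$

The same bound holds for a single step.

*Cutting a run.* Now take a run of length $t$ whose rankings can all be reached from one another by words. Divide it into *pieces* from the end backwards: at a date where the spread is $\sigma$, go back $\max(1,\lfloor\sigma/2n\rfloor)$ steps, or to the start if that is nearer. Each piece is wide or is a single step. Except possibly for the earliest, each has a final spread of at most $4n$ times its length.

Number the pieces other than the earliest consecutively. Some residue class modulo $Q$ contains pieces of total length at most $t/Q$. Cut the run at the end of each piece in this class. There are at most $t/Q$ cuts, and the spreads at the cuts sum to at most $4nt/Q$. Each resulting *segment* $g$ consists of at most $2Q$ pieces. By (6), if its length is $t_g$, it has for every $\theta$ a $\theta$-copy with error

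$$6C\,[\theta t_g/Q+(1+\theta)QL].\tag{7}$$

We use (7) directly for the segments before the first cut and after the last, or for the whole run if there is no cut. The inner segments may be too numerous for this and must be treated together.

*The inner segments.* Say that a word leading from $k$ to $k'$ *realizes* $(d,\tau)\in\mathbb R^{p+1}$ with error $E$ if its length is within $E$ of $\tau$ and it sends $0$ to within $E$ of $d[k']$. By (A), when words are joined, the pairs realized and the errors both add.

Suppose a run has length $\tau$ and end spreads $\sigma,\sigma'$, and let $d$ record the change in the largest coordinate of each rank. By (A) again, a $\theta$-copy with error $E$ realizes $\theta(d,\tau)$ with error $E+\theta(\sigma+\sigma')$. Conversely, a word between the same rankings that realizes $\theta(d,\tau)$ with error $E$ is a $\theta$-copy with error $E+\theta(\sigma+\sigma')$.

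Fix a ranking $k^\circ$ of our run. There are at most $N$ rankings, so any ranking of the run can be connected to and from $k^\circ$ by words of length less than $N$. These realize $(0,0)$ with error $N$.

For an inner segment $g$, with data $d_g,t_g,\sigma_g,\sigma'_g$, put $\lambda_g=\max(1,\,t_g/(Q^2L))$. The segment has a $(1/\lambda_g)$-copy with error $18Ct_g/(\lambda_gQ)$: use the segment itself if $\lambda_g=1$, and (7) otherwise. Adding connecting words gives a word $Z_g$ from $k^\circ$ to $k^\circ$ that realizes $(d_g,t_g)/\lambda_g$ with error $\delta_g/\lambda_g$, where

$$\delta_g=18Ct_g/Q+\sigma_g+\sigma'_g+2N\lambda_g .$$

Since $\lambda_g\le1+t_g/Q$, the bounds on the cuts give

$$\sum_g\delta_g\le(18C+8n+4N)\,t/Q .$$

By Carathéodory's theorem for cones, there are numbers $\mu_g\ge0$, at most $n+2$ of them positive, such that

$$\theta\sum_g(d_g,t_g,\delta_g)=\sum_g\mu_g\,(d_g,t_g,\delta_g)/\lambda_g .$$

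Join $\lfloor\mu_g\rfloor$ repetitions of each $Z_g$. We have $t_g/\lambda_g\le Q^2L$, and (B) gives $\|d_g\|\le t_g+\sigma_g\le t_g+\delta_g$. An omitted fraction $f$ of a repetition therefore costs at most $Q^2L+f\delta_g/\lambda_g$. The joined word consequently realizes $\theta\sum_g(d_g,t_g)$ with error $\theta\sum_g\delta_g+(n+2)Q^2L$. With two more connecting words it becomes a $\theta$-copy of the whole inner part, at a further cost of $2N+4n\theta t/Q$.

Including the two outer segments, the total error is at most

$$(24C+12n+4N)\frac{\theta t}{Q}+(12C+n+2+2N)(1+\theta)Q^2L\ \le\ 40NC\Big[\frac{\theta t}{Q}+(1+\theta)Q^2L\Big].$$

An arbitrary run passes through at most $N$ classes of mutually reachable rankings and never returns to a class it has left. It consists of at most $N$ runs of the kind just treated, separated by single steps. Adding the errors proves (5).

Finally take $p=1$, $u=0$, $\theta=t'/t$, and $Q=\lfloor H^{1/(2n+1)}\rfloor$, where $H=\min(t,t')$. Then (5) is at most $E=4Gt'H^{-1/(2n+1)}$. Make the length of the copy exactly $t'$ by adding or deleting at most $E$ matrices at its beginning. These move $0$ by at most $E$, so the final vector changes by at most $E$. *Q.E.D.*

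We can now combine the two lemmas. Put

$$\varepsilon_T=50\,c\,G\;T^{-1/(2n+3)},\tag{8}$$

and note that this depends neither on the number of commodities nor on the number of shocks. An *upper set* is one that contains, with any vector, all greater vectors.

THEOREM: *Let $S$ be finite, and let every column of each $A_s$ and every row of each $B_s$ be semi-positive. There are a nonempty closed upper set $\Gamma\subset\mathbb R^n$ and a plan $x^*$ such that, for every $T\ge1$:*

*(a) every history $w$ of length $T$ satisfies $\;T^{-1}\log x^*(w)+2\varepsilon_T\in\Gamma$;*

*(b) for every plan $x$ and every $r\in\Gamma$, some history $w$ of length $T$ satisfies $\;T^{-1}\log x(w)\le r+\varepsilon_T$.*

PROOF: Let $\Gamma_T$ be the set of $r$ for which $Tr$ is unavoidable from $0$ in $T$ periods. It is an upper set, and it is closed, being an intersection of finite unions of closed sets. By (i), it contains the constant vector $c$, and all its members satisfy $r\ge-c$. We first show that

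$$\Gamma_T+\varepsilon_H\subset\Gamma_{T'},\qquad H=\min(T,T').\tag{9}$$

Put $q=H^{1/(2n+3)}$, $\ell=\lfloor q^2\rfloor$, $t=\lfloor T/\ell\rfloor$, and $t'=\lfloor T'/\ell\rfloor$. Follow the uniform plan for $T-t\ell$ periods, and then apply Lemma 1 in each of $t$ successive blocks of $\ell$ periods. Under this plan, every history of length $T$ has $\log x(w)\ge W(0)-t\eta_\ell-c\ell$ for some word $W$ of length $t$ over $\mathcal M_\ell$. If $r\in\Gamma_T$, there is therefore such a word with

$$Tr\ge W(0)-t\eta_\ell-c\ell .$$

Lemma 2, rescaled by $3c\ell$, gives a word $W'$ of length $t'$ over $\mathcal M_\ell$ with

$$\big\|W'(0)/(t'\ell)-W(0)/(t\ell)\big\|\le24cG\lfloor H/\ell\rfloor^{-1/(2n+1)}\le48cG/q .$$

The vector $W'(0)+c\ell$ is unavoidable from $0$ in $T'$ periods. Indeed, after the first $T'-t'\ell$ periods all intensities are at most $\kappa^\ell$, and the matrices of $W'$ can then be enforced one after another.

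Since $\|W(0)\|\le3c\ell t$, replacing the denominator $t\ell$ by $T$ changes the quotient by at most $3c\ell/H$, and likewise for $W'$. Hence

$$r+\eta_\ell/\ell+8c\ell/H+48cG/q\in\Gamma_{T'} .$$

The inequality $\log y\le\sqrt y$ gives $\eta_\ell/\ell\le cG/(2\sqrt\ell)\le cG/q$. Also $8c\ell/H\le cG/q$. This proves (9).

Define $\Gamma=\bigcap_T(\Gamma_T-\varepsilon_T)$. It is a closed upper set, and (b) holds by definition. As $\varepsilon_H\le\varepsilon_T+\varepsilon_{T'}$, (9) gives $\Gamma_T+\varepsilon_T\subset\Gamma$, so $\Gamma$ is not empty.

Let $x^T$ be the plan of Lemma 1 with $u=0$ and $\ell=T$, and put

$$x^*=\sum_{T\ge1}\frac{x^T}{T(T+1)} .$$

The weights sum to one and the series converges by (i), so $x^*$ is a plan. For each $w$ of length $T$ there is an $M\in\mathcal M_T$ with

$$\log x^*(w)\ge M(0)-\eta_T-\log\big(T(T+1)\big)\ge M(0)-T\varepsilon_T .$$

Since $M(0)/T\in\Gamma_T$, statement (a) follows. *Q.E.D.*

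Thus the planner can keep the vector of growth rates asymptotically within $\Gamma$, and the shocks can hold him down to any chosen point of $\Gamma$. In the two-activity example, $\Gamma=\{r\ge0:r_1+r_2\ge\log4\}$.

Call $f:\mathbb R^n\to\mathbb R$ an *index* if it is nondecreasing and $f(r+a)=f(r)+a$ for scalars $a$. The largest coordinate, the smallest, any single coordinate, and any weighted average are indices. For most indices, even the existence of a limiting guaranteed rate is part of what follows.

COROLLARY: *Under the assumptions of the theorem, for every index $f$,*

$$\Big|\sup_x\ \min_{|w|=T}f\big(T^{-1}\log x(w)\big)-\inf_\Gamma f\Big|\le2\varepsilon_T ,\tag{10}$$

*where the supremum is over positive plans. The same estimate holds for the one plan $x^*$, whatever the index. Further, $\log\alpha^*=\inf_{r\in\Gamma}\max_jr_j$, the plan $x^*$ attains (2), and*

$$\big|T^{-1}\log V_T-\log\alpha^*\big|\le2\varepsilon_T .\tag{11}$$

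*For rational data, an algorithm finds within any $\varepsilon>0$ the number $\log\alpha^*$, the guaranteed rate $\inf_\Gamma r_j$ of each activity, and, for any rational $r$, the least $a$ with $r+a\in\Gamma$. For fixed $n$ its running time is polynomial in $1/\varepsilon$ and the length of the data.*

PROOF: Parts (a) and (b) give the two sides of (10). Put $\gamma^*=\inf_\Gamma\max_jr_j$. By (a), $x^*$ guarantees the factor $\exp\gamma^*$ in (2). Conversely, take any plan, any $r\in\Gamma$, and any $T$. Applying (b) in successive blocks of $T$ periods, with rescaling, gives a sequence of shocks along which the largest intensity after $k$ blocks is at most $\exp\{kT(\max_jr_j+\varepsilon_T)\}$. Hence $\log\alpha^*=\gamma^*$. The sum of the intensities is between one and $n$ times their maximum, so (a) and (b) also give (11).

It is therefore enough to choose $T$ from (8) and solve $P_T$. That program has exponentially many variables in $T$, but it can be replaced by a dynamic program. Average any plan with the uniform plan, so that all intensities up to date $T$ lie in $[\kappa^{-T}/2,\kappa^T]$. With $\rho=1+1/T$, multiply $x(w)$ by $\rho^{-|w|}$ and round each coordinate down to an integer power of $\rho$. Rounding loses at most one factor $\rho$, so (1) is preserved. The total loss is a factor of at most $2\rho^{T+1}\le8$.

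Each intensity now takes one of $O(cT^2)$ values. On this grid, use backward induction: the value of a vector is the minimum over $s$ of the greatest value among its successors under (1), or $-\infty$ if some shock leaves none. The terminal value is $f(T^{-1}\log x)$, evaluated to the required precision. This finds the supremum in (10) to within $(\log8)/T$. The three stated quantities correspond to the indices $\max_jr'_j$, $r'_j$, and $\max_j(r'_j-r_j)$ of the vector $r'$. For fixed $n$, both the required $T$ and the size of the grid are polynomial in $c$ and $1/\varepsilon$, and $c$ is at most proportional to the length of the data. *Q.E.D.*

Let us compare this with earlier work. The procedures of Bose and Bose [4] and of Hamburger, Thompson, and Weil [10] converge geometrically, and they are far preferable when the coefficients are constant. Their lower bounds come from exhibiting a balanced path. Here such a path need not approach the optimum, and the lower bound is indirect: if the shocks could depress growth over some very long horizon, they could already do so over the horizon $T$. The constant in (8) is very large, and we make no claim of practical efficiency.

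When every $A_s$ is the identity, the planner has nothing to decide, and $\alpha^*$ is the lower spectral radius of the $B_s$. For matrices with entries of both signs, this number cannot be approximated by any algorithm [14]. For nonnegative matrices, convergent bounds are known under additional positivity conditions [13]. Games in which two players choose matrices were introduced in [2], and their values are approximated in [1] under a strict positivity assumption. The present theorem needs no such assumption, but it does depend on the planner's ability to divide his resources. The stochastic von Neumann–Gale theory, for which see [3], takes a probability law for the shocks as given.

The closest predecessor of Lemma 2 is the work of Colcombet and Daviaud [6]. They use Simon's factorization forests to approximate, from one side, the length-normalized products of finitely many tropical matrices. As noted in [9], the least growth rate of max-plus products can thereby be approximated, although its exact value is not computable. Lemma 2 uses a different argument to obtain a two-sided comparison of any two lengths, with an explicit polynomial rate. The treatment of distant coordinates as infinite is akin to the finite-range maps of Bousch and Mairesse [5], and the averaging of plans in Lemma 1 follows the idea of Cover's universal portfolios [8].

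Three questions remain: whether a much shorter horizon would do, what can be said when the shocks have probabilities, and whether the list of activities has to be finite.

On the first, *no bound of the form (11) can have an exponent larger than $3/n$ when $n$ is a multiple of three.*³ Let $S=\{1,\dots,h\}$ and $A_s=I$, and divide $n=3h$ activities into $h$ sectors. Let $B_s$ send the intensities $(a,b,d)$ of sector $j$ to

$$(a,\,2b,\,d)\ \text{ if }s<j,\qquad(a,\,a,\,2b+d)\ \text{ if }s=j,\qquad(a+2b+d)(1,1,1)\ \text{ if }s>j .$$

The best plan has equality in (1). Divide a history into *$j$-blocks* by cutting after every shock greater than $j$. The 0-blocks are single dates, and the $h$-block is the whole history. Choose the longest $(j-1)$-block within each $j$-block. Following the first activity of sector $j$ up to each chosen block, the second through it, and the third after it, we gain a factor 2 for every chosen date.

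Now draw a date uniformly at random. The conditional entropies of its $(j-1)$-block given its $j$-block sum over $j$ to $\log T$, so one of them is at most $(\log T)/h$. The largest probability in a distribution of entropy $H$ is at least $\exp(-H)$. By Jensen's inequality, the chosen dates for that $j$ form a fraction at least $T^{-1/h}$ of all dates. Thus

$$T^{-1}\log V_T\ge(\log2)\,T^{-3/n}.$$

On the other hand, take $T=J^h$ and a history in which each $j$-block consists of $J$ equal $(j-1)$-blocks. Across a $j$-block, the largest intensity in sector $j$ grows by a factor of at most $(J+2)2^{J^{j-1}}$. All growth rates are then at most $J^{-1}\log(2J+4)$, which tends to zero. By (11), $\log\alpha^*=0$, and the assertion follows.

On the second question, suppose the shocks are independent, with positive probabilities $\pi_s$. Let $U(x)$ be total intensity or the intensity of one activity. A planner with constant relative risk aversion $1+\gamma>1$ seeks the certainty equivalent

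$$R_T=\sup_x\big(\mathrm E\,U(x(s_1\dots s_T))^{-\gamma}\big)^{-1/\gamma}.$$

*The limit of $T^{-1}\log R_T$ exists, and for rational data it can be computed to any accuracy.* We use Ville's device [15] of replacing probabilities by bets. Add one commodity and one activity $z_s$ for each shock, subject to

$$\sum_{s'}z_{s'}(ws)\le z_s(w)/\pi_s .$$

The enlarged model satisfies our assumptions. The total $Z=\sum_sz_s$ is a supermartingale with initial value at most $|S|$. Conversely, any nonnegative martingale $Z$ of mean one is obtained by putting $z_s(w)=\pi_sZ(ws)$. Choosing its final value proportional to $U^{-\gamma}$ gives the first inequality below, and taking expectations gives the second:

$$R_T^\gamma\ \le\ \sup_{x,z}\ \min_{|w|=T}U(x(w))^\gamma Z(w)\ \le\ |S|\,R_T^\gamma .$$

Up to an explicit term of order $1/T$, the quantity $T^{-1}\log(U^\gamma Z)$ is $1+\gamma$ times an index of the enlarged model. The estimate (10) and the dynamic program now apply.

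On the third question, convexity and constant returns are not enough. Replace (1) by $x(ws)\le F_s(x(w))$, where each coordinate of $F_s$ is a Cobb–Douglas function of degree one with rational parameters. *For these technologies no algorithm approximates $\alpha^*$ to arbitrary accuracy.*

To see this, take a probabilistic automaton with rational stochastic matrices $P_a$, an initial state $q_0$, and a set of accepting states. Let $\nu$ be the supremum of its acceptance probabilities over all words. By [12], no algorithm distinguishes automata with $\nu>3/4$ from those with $\nu\le1/4$.

Use one coordinate $u_q$ for each state and two more, $u_+$ and $u_-$, all being logarithms of intensities to base 2. The shocks are the letters $a$ together with *reset* and *end*, and they act as follows.

- A letter $a$ replaces $u_q$ by $\sum_{q'}P_a(q,q')u_{q'}$.
- *Reset* replaces $u_q$ by $u_-$ if $q$ is accepting, and by $u_+$ otherwise.
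- Under a letter or *reset*, $u_+$ stays fixed and $u_-$ falls by one.
- *End* replaces every coordinate by $u_{q_0}$.

These maps are of the stated form, and by monotonicity the best plan has $x(ws)=F_s(x(w))$. At a date $t$ periods after the start or the latest *end*, we have $u_{q_0}\ge u_+-\nu t$. Hence $u_+\ge-\nu T$ at every date $T$. Conversely, take a long string of *resets*, followed by a nearly optimal word in reverse order and then by *end*. Repeating this sequence brings the growth rate as close to $-\nu$ as we please. Thus $\alpha^*=2^{-\nu}$, and an algorithm for approximating $\alpha^*$ would make the impossible distinction.

¹ The predecessors of both steps are discussed after the corollary.

² A balanced path gives one inequality. If $\alpha$ exceeds the von Neumann factor, the theorem of the alternative gives $p\ge0$ with $pB<\alpha pA$ in every coordinate. Then $pA$ is positive, and $pAx$ grows by a factor of at most $\alpha$ per period along any plan.

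³ Fractional exponents of this kind are known for max-plus automata; see [7].
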